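\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{convention}{Convention}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\d{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\tv{\widetilde v}
\def\tw{\widetilde w}
\def\tz{\widetilde z}
\def\tp{\widetilde p}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The exact stability threshold for delay geometric Brownian motion
on time-varying symmetric networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much reaction delay and multiplicative noise a consensus system
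tolerates when its weights are arbitrary symmetric adapted processes with Laplacian
eigenvalues at most $\lambda$. The answer is a single constant $\Lambda$, obtained from a
Wiener--Hopf factorization. If $\lambda\Lambda<1$, all solutions converge almost surely.
If $\lambda\Lambda>1$ and the noises are independent or identical, then for every
sufficiently large number of agents there are persistently connected weights that produce
almost sure exponential growth. The result covers every delay distribution with compact
support in $(0,\infty)$. As an application, the Cucker--Smale model with delay, noise and a
nonincreasing, nonintegrable communication rate flocks almost surely from all initial data
when $\lambda\Lambda<1$.
\end{abstract}

\maketitle

\textbf{2020 MR Subject Classification}: 34K50, 34K20, 60H10, 93D50, 93E15

\section{Introduction and main result}\label{sec:intro}

Delay geometric Brownian motion is the solution of the It\^o equation
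\begin{equation}\label{eq:gbm}
  \d w(t)=-w(t-\tau)\,(\d t+\sigma\,\d B(t)),\qquad \tau,\sigma>0 .
\end{equation}
It describes an agent that corrects an error observed a time $\tau$ ago and misjudges the
size of the correction. The equation arose in \cite{EHS} as the simplest case of a flock
with reaction delay and noise,
\begin{equation}\label{eq:net}
  \d v_i(t)=\sum_{j=1}^N a_{ij}(t)\bigl(v_j(t-\tau)-v_i(t-\tau)\bigr)\,
  (\d t+\sigma\,\d B_i(t)),\qquad i=1,\dots,N .
\end{equation}
The weights $a_{ij}=a_{ji}\ge0$ vary in time. They are also random, because they depend on
where the agents have moved. The question behind \eqref{eq:gbm} is how much delay and noise
the system \eqref{eq:net} tolerates. We answer it exactly for the class of all adapted
weights whose Laplacian matrices obey a given eigenvalue bound.

For the scalar equation, the criterion of \cite{AMR} and the variance formula of \cite{KM}
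show that all solutions decay in mean square precisely when
\begin{equation}\label{eq:scalar}
  \tau<\frac\pi2,\qquad \sigma^2<\frac{2\cos\tau}{1+\sin\tau}.
\end{equation}
That argument needs constant coefficients. An energy method was used by Ha\v{s}kovec
\cite{H}, whose work is our starting point. It gives the sufficient condition
\begin{equation}\label{eq:H}
  \sigma^2<2,\qquad \tau<1-\sqrt{\sigma^2-\sigma^4/4}.
\end{equation}

For networks without noise, the delay margin of a fixed symmetric graph was found in
\cite{OM}. Sufficient conditions for varying weights follow from the circle criterion
\cite{P} or from Lyapunov functionals \cite{HM}. Fixed graphs with delay and multiplicative
noise are treated in \cite{ZLZ}. For \eqref{eq:net}, alignment of the expected velocities is
proved in \cite{EHS} for small delay and noise, assuming that the weights are Lipschitz in
time and have a uniformly positive Fiedler number. The recent paper \cite{HWWZ} gives
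sufficient conditions for stochastic flocking when the weights have no positive lower
bound. In the theory of absolute stability, necessary and sufficient conditions are known
for finite-dimensional stochastic systems whose uncertainty is constrained in the mean and
on time average \cite{UP}. These concern mean square stability, and the perturbations they
allow need not come from a network. We know of no earlier exact threshold for
\eqref{eq:net} with noise and varying weights.

Let the eigenvalues of the Laplacian be at most $1$, and let the $B_i$ be independent or
identical. Two special cases of our result are the following.
\begin{itemize}
\item If $a_{ij}(t)$ may depend on the past up to time $t-\tau$, as in \cite{EHS}, the
critical delay is
\begin{equation}\label{eq:tc1}
  \tau_c=1-\frac{\sigma^2}{2}.
\end{equation}
\item If $a_{ij}(t)$ may depend on the past up to time $t$, the critical delay is
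\begin{equation}\label{eq:tc0}
  \tau_c=\max_{0\le\theta\le1}\left\{\theta+\frac{\sigma^2}{\pi}\int_0^\infty
  \log\Bigl(1-\theta\,\frac{\sin x}{x}\Bigr)\d x\right\}.
\end{equation}
\end{itemize}
For $\tau<\tau_c$, every solution on every such network converges almost surely. For
$\tau>\tau_c$, there is a finite, persistently connected network on which the disagreement
grows exponentially with probability one. In particular, the worst-case thresholds for
almost sure and for mean square stability coincide. This contrasts with ordinary geometric
Brownian motion, where the two notions differ widely.

The proof has two parts. The first is an exact identity for a quadratic form on adapted
processes, which gives the best constant in the energy estimate. The second shows that any
process violating that estimate can be converted into an unstable network.

Section \ref{sec:main} states the results for distributed delays and discusses their scope.
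The best constant is computed in Section \ref{sec:const}. Convergence, divergence and
flocking are proved in Sections \ref{sec:conv}, \ref{sec:div} and \ref{sec:flock}.

\section{Main results}\label{sec:main}

Fix $\sigma>0$, numbers $0\le\ell\le\tau_0\le\tau$ with $\tau_0>0$, and a probability
measure $\mu$ on $[\tau_0,\tau]$. Let $(\F_t)$ be a filtration satisfying the usual
conditions, with $\F_t:=\F_0$ for $t<0$. Let $B_1,\dots,B_N$ be standard $(\F_t)$-Brownian
motions, not necessarily independent.

\begin{convention}
A tilde denotes the delayed value, $\tv(t):=\int v(t-s)\,\mu(\d s)$. A process is called
\emph{$\ell$-adapted} if it is progressively measurable for $(\F_{t-\ell})_{t\ge0}$. We write
$\one=(1,\dots,1)$. For $v\in\R^N$, the vector $v^\perp$ is the component of $v$ orthogonal
to $\one$, and $\diam v:=\max_{i,j}|v_i-v_j|$.
\end{convention}

The Laplacian $L(t)$ of weights $a_{ij}(t)=a_{ji}(t)\ge0$ is defined by
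$(Lv)_i=\sum_j a_{ij}(v_i-v_j)$. Given $\lambda>0$, the weights are \emph{admissible} if they
are $\ell$-adapted and the eigenvalues of $L(t)$ never exceed $\lambda$. They are
\emph{persistently connected} if there are constants $T,c>0$ such that, almost surely,
\begin{equation}\label{eq:pc}
  \int_t^{t+T}\xi\cdot L(r)\xi\,\d r\ge c\,|\xi^\perp|^2
  \qquad\text{for all } t\ge0,\ \xi\in\R^N .
\end{equation}
We study the system
\begin{equation}\label{eq:main}
  \d v_i=u_i\,(\d t+\sigma\,\d B_i),\qquad u(t):=-L(t)\tv(t),
\end{equation}
with a deterministic continuous initial datum on $[-\tau,0]$. The choice $\mu=\delta_\tau$
gives \eqref{eq:net}.

\begin{proposition}\label{prop:ex}
For admissible weights, \eqref{eq:main} has a unique continuous adapted solution. All its
moments are bounded on bounded time intervals, and $u$ is $\ell$-adapted.
\end{proposition}

\begin{proof}
The value $\tv(t)$ involves $v$ only up to time $t-\tau_0\le t-\ell$. The solution is
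therefore obtained by integration over successive intervals of length $\tau_0$. On each of
them the Burkholder--Davis--Gundy inequality bounds the moments.
\end{proof}

To define the threshold, put $F(s):=\mu((s,\infty))$ for $s\ge0$, and let
$m:=\int_0^\infty F(s)\,\d s$ be the mean delay. For $\nu>m$ let $k_\nu$ be the smallest
nonnegative solution of
\begin{equation}\label{eq:k}
  k(s)=\frac{F(s)}{2\nu}+\int_0^\infty k(r)k(r+s)\,\d r,\qquad s\ge0 .
\end{equation}
It is constructed in Lemma \ref{lem:k}. We set
\begin{equation}\label{eq:Lambda}
  K:=\inf_{\nu>m}\ \nu\Bigl(1+\sigma^2\int_\ell^\tau k_\nu(s)^2\,\d s\Bigr),
  \qquad \Lambda:=K+\frac{\sigma^2}{2}.
\end{equation}

\begin{theorem}\label{thm:conv}
Let $v$ solve \eqref{eq:main} with admissible weights.
\begin{itemize}
\item[(a)] If $\lambda\Lambda\le1$, then $\sup_{t\ge0}\E|v(t)|^2<\infty$.
\item[(b)] If $\lambda\Lambda<1$, then almost surely $v(t)$ has a finite limit $v(\infty)$,
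and $v_i(\infty)=v_j(\infty)$ whenever $\int_0^\infty a_{ij}\,\d t=\infty$.
\item[(c)] If $\lambda\Lambda<1$ and the weights are persistently connected, then
$\E|v^\perp(t)|^2$ tends to zero exponentially.
\end{itemize}
\end{theorem}

The constant $\Lambda$ cannot be improved for any choice of the parameters, even if one
asks only for almost sure boundedness.

\begin{theorem}\label{thm:div}
Let $\lambda\Lambda>1$, and let the $B_i$ be either independent or all equal. There is $N_0$
with the following property. For every $N\ge N_0$ and every initial datum with
$\diam v(0)>0$, there are admissible, persistently connected weights and $T>0$ such that
\begin{equation}\label{eq:growth}
  \liminf_{j\to\infty}\frac1j\log\diam v(jT)>0\qquad\text{almost surely.}
\end{equation}
\end{theorem}

Thus, for either type of noise, $\lambda\Lambda\le1$ is necessary and sufficient for mean
square boundedness on all admissible networks. In the two cases of most interest, $\Lambda$
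can be found without solving \eqref{eq:k}. Write
\[
  S(\omega):=\int\frac{\sin\omega s}{\omega}\,\mu(\d s).
\]

\begin{proposition}\label{prop:formula}
If $\mu=\delta_\tau$ and $\ell=\tau$, then $\Lambda=\tau+\sigma^2/2$. If $\ell=0$, then
\begin{equation}\label{eq:szego}
  \Lambda=\frac{\sigma^2}{2}+\inf_{\nu>m}\ \nu\left(1-\frac{\sigma^2}{2\pi}\int_\R
  \Bigl[\log\Bigl(1-\frac{S(\omega)}{\nu}\Bigr)+\frac{S(\omega)}{\nu}\Bigr]\d\omega\right),
\end{equation}
and among all delay distributions with mean $m$ this is largest for $\delta_m$.
\end{proposition}

Take $\mu=\delta_\tau$ and $\lambda=1$. The first formula gives \eqref{eq:tc1}. With
$\theta=\tau/\nu$, the second becomes
\[
  \Lambda=\min_{0<\theta\le1}\frac{\tau+\sigma^2H(\theta)}{\theta},\qquad
  H(\theta):=-\frac1\pi\int_0^\infty\log\Bigl(1-\theta\,\frac{\sin x}{x}\Bigr)\d x
  =\frac\theta2+\frac{\theta^2}{4}+\frac{\theta^3}{8}+\frac{\theta^4}{12}+\cdots,
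\]
where the integral is improper at infinity. This gives \eqref{eq:tc0}.

As $\sigma^2\uparrow2$, both \eqref{eq:tc0} and the bound in \eqref{eq:H} are asymptotic to
$\frac12(1-\sigma^2/2)^2$. So the condition of \cite{H}, although far from
\eqref{eq:scalar}, is asymptotically exact for the network problem with $\ell=0$. As
$\sigma\to0$, the exact value is $1-H(1)\sigma^2+o(\sigma^2)$, whereas \eqref{eq:H} gives
$1-\sigma+o(\sigma)$. For $\sigma=1$, the delays allowed by \eqref{eq:H}, \eqref{eq:tc0},
\eqref{eq:tc1} and \eqref{eq:scalar} are approximately $0.134$, $0.166$, $0.5$ and $0.644$.

Our last result concerns the nonlinear Cucker--Smale model. Let $x_i,v_i\in\R^d$ satisfy
\begin{equation}\label{eq:CS}
  \d x_i=v_i\,\d t,\qquad
  \d v_i^\alpha=\frac\lambda N\sum_{j=1}^N\psi\bigl(|x_i(t-\ell)-x_j(t-\ell)|\bigr)
  (\tv_j^\alpha-\tv_i^\alpha)\,(\d t+\sigma\,\d B_i^\alpha)
\end{equation}
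for $\alpha=1,\dots,d$, where the $B_i^\alpha$ are standard $(\F_t)$-Brownian motions.

\begin{theorem}\label{thm:flock}
Let $\psi:[0,\infty)\to(0,1]$ be nonincreasing with $\int_0^\infty\psi(r)\,\d r=\infty$, and
let $\lambda\Lambda<1$. Then every continuous adapted solution of \eqref{eq:CS} with
deterministic continuous initial datum flocks almost surely: the distances $|x_i-x_j|$
remain bounded and the velocities converge to a common limit.
\end{theorem}

The model of \cite{EHS} with equal noise intensities corresponds to $\mu=\delta_\tau$ and
$\ell=\tau$. The condition is then $\lambda(\tau+\sigma^2/2)<1$, regardless of $N$ and of the
initial datum. The assumption $\int\psi=\infty$ is the same as for the model without delay
and noise \cite{HL}.

We point out three limits of these results. The weights in Theorem \ref{thm:div} depend on
the noise and are not of the form used in \eqref{eq:CS}, so we do not claim that the
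condition of Theorem \ref{thm:flock} is necessary. We do not estimate $N_0$. Finally, at
$\lambda\Lambda=1$ we prove boundedness only.

\section{The best constant: Proof of Proposition \ref{prop:formula}}\label{sec:const}

Equation \eqref{eq:k} is a classical form of the Wiener--Hopf factorization, see \cite{AE}
and \cite[Chapter XII]{Feller}. We include a proof of what we need. Functions on
$[0,\infty)$ are extended by zero, $*$ is convolution, and
\[
  (\phi\star\chi)(s):=\int_0^\infty\phi(r)\chi(r+s)\,\d r\quad(s\ge0),\qquad
  \hat\phi(\omega):=\int e^{-\ii\omega s}\phi(s)\,\d s .
\]

\begin{lemma}\label{lem:k}
For $\nu>m$, equation \eqref{eq:k} has a smallest nonnegative solution $k=k_\nu$. It is a
power series in $1/\nu$ with nonnegative coefficients and no constant term. It is bounded,
vanishes outside $[0,\tau]$, and satisfies $\|k\|_1<1$ and
\begin{equation}\label{eq:WH}
  |1-\hat k(\omega)|^2=1-S(\omega)/\nu .
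\end{equation}
\end{lemma}

\begin{proof}
Put $c_1=F/2$ and $c_n=\sum_{j=1}^{n-1}c_j\star c_{n-j}$. These functions are nonnegative and
vanish outside $[0,\tau]$. The partial sums $k^{(n)}=\sum_{j\le n}\nu^{-j}c_j$ obey
\[
  k^{(n+1)}\le \frac{F}{2\nu}+k^{(n)}\star k^{(n)} .
\]
For $\phi\ge0$ we have $\|\phi\star\phi\|_1=\frac12\|\phi\|_1^2$ and
$\|\phi\star\phi\|_\infty\le\|\phi\|_1\|\phi\|_\infty$. The number $b=1-\sqrt{1-m/\nu}<1$ solves
$b=m/(2\nu)+b^2/2$. By induction, $\|k^{(n)}\|_1\le b$,
$\|k^{(n)}\|_\infty\le(2\nu(1-b))^{-1}$, and $k^{(n)}$ lies below every nonnegative solution
of \eqref{eq:k}. The limit $k$ solves \eqref{eq:k} by monotone convergence. Extending both
sides of \eqref{eq:k} evenly and taking Fourier transforms gives
$2\re\hat k=S/\nu+|\hat k|^2$, which is \eqref{eq:WH}.
\end{proof}

Let $B$ be an $(\F_t)$-Brownian motion. For real processes on $[0,\infty)$ write
$\langle U,V\rangle=\E\int_0^\infty UV\,\d t$, with norm $\|U\|$. Given an $\ell$-adapted $U$
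with $\|U\|<\infty$, define
\begin{equation}\label{eq:Q}
  w(t):=\int_0^{t\vee0}U\,(\d r+\sigma\,\d B),\qquad Q(U):=\langle U,w-\tw\rangle .
\end{equation}
We use the notation $(\phi*\d w)(t)=\int_0^t\phi(t-r)\,\d w(r)$. Young's inequality and the
It\^o isometry give
\begin{equation}\label{eq:young}
  \|\phi*\d w\|\le(\|\phi\|_1+\sigma\|\phi\|_2)\,\|U\| .
\end{equation}
By the stochastic Fubini theorem, $w-\tw=F*\d w$. Hence $Q$ is a continuous quadratic form.
For $\mu=\delta_\tau$, estimate \eqref{eq:young} yields
$Q(U)\le(\tau+\sigma\sqrt\tau)\|U\|^2$, and this constant leads exactly to \eqref{eq:H}. The
next lemma identifies the best constant.

\begin{lemma}\label{lem:Q}
We have $Q(U)\le K\|U\|^2$ for all $\ell$-adapted $U$ with $\|U\|<\infty$. Conversely, for
every $K'<K$ there is $U$ with $Q(U)>K'\|U\|^2$ which is bounded, vanishes after a
deterministic time, and is $\ell$-adapted for the filtration generated by $B$.
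\end{lemma}

\begin{proof}
Fix $\nu>m$ and put $k=k_\nu$ and $g=k*\d w$. For fixed $T$, apply the It\^o formula to the
square of $g_T(t)=\int_0^tk(T-r)\,\d w(r)$, $t\le T$. This gives
\[
  \E\,g(T)^2=\E\int_0^T\bigl[2k(T-t)U(t)g_T(t)+\sigma^2k(T-t)^2U(t)^2\bigr]\d t .
\]
By the stochastic Fubini theorem and \eqref{eq:k},
\[
  \int_t^\infty k(T-t)g_T(t)\,\d T=\bigl((k\star k)*\d w\bigr)(t)
  =g(t)-\frac{w(t)-\tw(t)}{2\nu}.
\]
Integration over $T$ therefore yields
$\|g\|^2=2\langle U,g\rangle-Q(U)/\nu+\sigma^2\|k\|_2^2\|U\|^2$, that is,
\[
  Q(U)=\nu\bigl(1+\sigma^2\|k\|_2^2\bigr)\|U\|^2-\nu\|U-g\|^2 .
\]
Let $k^\ell=k\,1_{(\ell,\infty)}$ and decompose
\[
  U(t)-g(t)=R(t)-\sigma\int_{(t-\ell)\vee0}^tk(t-r)U(r)\,\d B(r),\qquad
  R:=U-k*U-\sigma\,k^\ell*(U\,\d B).
\]
The variable $R(t)$ is $\F_{t-\ell}$-measurable, so it is orthogonal to the stochastic
integral. Thus $\|U-g\|^2=\|R\|^2+\sigma^2\|U\|^2\int_0^\ell k^2\,\d s$, and we obtain the
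identity
\begin{equation}\label{eq:identity}
  Q(U)=\nu\Bigl(1+\sigma^2\int_\ell^\tau k_\nu^2\,\d s\Bigr)\|U\|^2-\nu\|R\|^2 .
\end{equation}
The upper bound follows.

For the converse we work in the filtration of $B$. Since $\|k\|_1<1$, the series
\[
  \varphi:=\sum_{n\ge0}k^{*n}*1_{[0,1]},\qquad \varrho:=\sum_{n\ge0}k^{*n}*k^\ell
\]
converge in $L^2$, and $\varrho$ vanishes on $[0,\ell]$. The map
$U\mapsto\varrho*(U\,\d B)$ preserves $\ell$-adaptedness and multiplies the norm by
$\|\varrho\|_2$. Its range is orthogonal to deterministic functions. Consequently, if
$\sigma\|\varrho\|_2<1$, the equation $U=\varphi+\sigma\varrho*(U\,\d B)$ has an
$\ell$-adapted solution $U_\nu$, and
\[
  \|U_\nu\|^2=\frac{\|\varphi\|_2^2}{1-\sigma^2\|\varrho\|_2^2}.
\]
Because $\varphi-k*\varphi=1_{[0,1]}$ and $\varrho-k*\varrho=k^\ell$, this solution has
$R=1_{[0,1]}$. By \eqref{eq:identity},
\begin{equation}\label{eq:lower}
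  Q(U_\nu)\ge K\|U_\nu\|^2-\nu .
\end{equation}

By Lemma \ref{lem:k}, $\|\varrho\|_2^2$ is a power series in $1/\nu$ with nonnegative
coefficients and no constant term, convergent for $\nu>m$. If it takes the value
$\sigma^{-2}$ at some $\nu_*>m$, then $\|U_\nu\|\to\infty$ as $\nu\downarrow\nu_*$, since
$\|\varphi\|_2\ge1$. Otherwise $U_\nu$ exists for all $\nu>m$, and \eqref{eq:WH} gives
\[
  \|U_\nu\|^2\ge\|\varphi\|_2^2=\frac1{2\pi}\int_\R
  \frac{|\widehat{1_{[0,1]}}(\omega)|^2}{1-S(\omega)/\nu}\,\d\omega .
\]
As $\nu\downarrow m$ this tends to infinity by Fatou's lemma, because
$0\le m-S(\omega)\le C\omega^2$. In both cases \eqref{eq:lower} gives
$Q(U_\nu)>K'\|U_\nu\|^2$ for a suitable $\nu$. By continuity of $Q$, the strict inequality
survives truncation of $U_\nu$ in size and in time.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:formula}]
The case $\ell=\tau$ is immediate from \eqref{eq:Lambda}. Let $\ell=0$. By \eqref{eq:WH},
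\[
  -\log\Bigl(1-\frac S\nu\Bigr)-\frac S\nu=|\hat k|^2+2\re\sum_{n\ge2}\frac{\hat k^n}{n}.
\]
The series converges in $L^1(\R)$, since $|\hat k|^n\le\|k\|_1^{n-2}|\hat k|^2$. For $n\ge2$
the function $k^{*n}$ is continuous and vanishes on the negative axis, so
$\int\hat k^n\,\d\omega=2\pi k^{*n}(0)=0$. The left-hand side therefore has integral
$2\pi\|k\|_2^2$, which proves \eqref{eq:szego}.

Since $S=\hat f$ for $f(s)=F(|s|)/2$, expanding the logarithm also gives
$\|k\|_2^2=\sum_{n\ge2}f^{*n}(0)/(n\nu^n)$. We have $0\le f\le\frac12$ and $\int f=m$. Hence,
with $f_0=\frac12 1_{[-m,m]}$, we get $\int f\phi\le\int f_0\phi$ for every even $\phi\ge0$
that is nonincreasing on $[0,\infty)$. The integrable functions $\phi$ of this kind include
$f$ and $f_0$ and are closed under convolution. Replacing one factor at a time, we obtain
$f^{*n}(0)\le f_0^{*n}(0)$. The function $f_0$ corresponds to $\mu=\delta_m$.
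\end{proof}

\section{Convergence: Proof of Theorem \ref{thm:conv}}\label{sec:conv}

We write $\E_s=\E[\,\cdot\,|\,\F_s]$ and define
\[
  \D(t):=\tv\cdot L\tv=\frac12\sum_{i,j}a_{ij}(\tv_i-\tv_j)^2,\qquad
  W(t):=|v^\perp(t)|^2+\int_{t-\tau}^t|v(t)-v(r)|^2\,\d r .
\]
Admissibility gives $u\cdot\one=0$, $u\cdot\tv=-\D$ and $|u|^2\le\lambda\D$.

\begin{lemma}\label{lem:energy}
If $\lambda\Lambda\le1$, then $\sup_t\E|v(t)|^2<\infty$. If $\lambda\Lambda<1$ and $T\ge0$,
there is a constant $C$ such that, for all $0\le s\le s'$ and $-\tau\le r\le T$,
\begin{equation}\label{eq:energy}
  \E_s|v^\perp(s')|^2+\E_s\int_s^\infty\bigl(\D(t)+|v(t+r)-v(t)|^2\bigr)\d t\le CW(s).
\end{equation}
\end{lemma}

\begin{proof}
Put $w(t)=v(t)-v(t\wedge s)$. For $t\ge s$ we have $v-\tv=w-\tw+h$, where
\[
  h(t)=\int\bigl(v(s)-v((t-r)\wedge s)\bigr)\mu(\d r).
\]
This function vanishes for $t>s+\tau$, and $\int_s^\infty|h|^2\,\d t\le W(s)$ by Jensen's
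inequality. Let $\bar v=v(s)-v^\perp(s)$, a multiple of $\one$. The It\^o formula gives
\[
  \E_s|v(s')-\bar v|^2=|v^\perp(s)|^2+\E_s\int_s^{s'}
  \bigl[-2\D+2u\cdot(w-\tw)+2u\cdot h+\sigma^2|u|^2\bigr]\d t .
\]
We move the origin of time to $s$ and apply Lemma \ref{lem:Q} to $1_A\,u_i\,1_{[s,s']}$, for
each $i$ and each $A\in\F_s$. This is allowed, since $A$ belongs to the initial
$\sigma$-field of the shifted filtration. The result is
\[
  \E_s\int_s^{s'}u\cdot(w-\tw)\,\d t\le K\,\E_s\int_s^{s'}|u|^2\,\d t .
\]
Using $|u|^2\le\lambda\D$, we arrive at
\begin{equation}\label{eq:basic}
  \E_s|v(s')-\bar v|^2+2(1-\lambda\Lambda)\,\E_s\int_s^{s'}\D\,\d t
  \le|v^\perp(s)|^2+2\,\E_s\int_s^{s'}|u||h|\,\d t .
\end{equation}
For $s=0$, the right-hand side has bounded expectation, because $h$ vanishes after time
$\tau$. This proves the first claim.

If $\gamma:=1-\lambda\Lambda>0$, we insert $2|u||h|\le\gamma\D+\lambda\gamma^{-1}|h|^2$ in
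\eqref{eq:basic}. This bounds the first two terms of \eqref{eq:energy}. For the last term,
split
\[
  v(t+r)-v(t)=\bigl[w(t+r)-w(t)\bigr]+\bigl[v((t+r)\wedge s)-v(s)\bigr].
\]
The square of the second bracket has integral at most $W(s)$ over $t\ge s$. For the first
bracket, the Cauchy--Schwarz inequality and the It\^o isometry give
\[
  \E_s\int_s^\infty|w(t+r)-w(t)|^2\,\d t\le2(r^2+\sigma^2|r|)\,\lambda\,
  \E_s\int_s^\infty\D\,\d t .\qedhere
\]
\end{proof}

Averaging \eqref{eq:energy} over $r$, we also obtain, for $\lambda\Lambda<1$,
\begin{equation}\label{eq:rest}
  \E_s\int_s^\infty\bigl(|u|^2+|v-\tv|^2+W-|v^\perp|^2\bigr)\d t\le CW(s).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:conv}]
Part (a) is contained in Lemma \ref{lem:energy}.

For (b), let $\chi\in C^2(\R)$ have bounded first and second derivatives. The drift of
$\sum_i\chi(v_i)$ is
\[
  \sum_i\chi'(\tv_i)u_i+\sum_i\bigl(\chi'(v_i)-\chi'(\tv_i)\bigr)u_i
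  +\frac{\sigma^2}{2}\sum_i\chi''(v_i)u_i^2 .
\]
By symmetry, the first sum equals
$-\frac12\sum_{i,j}a_{ij}(\chi'(\tv_i)-\chi'(\tv_j))(\tv_i-\tv_j)$. The drift is thus bounded
in modulus by $C(\D+|v-\tv|^2+|u|^2)$, which is almost surely integrable by
\eqref{eq:energy} and \eqref{eq:rest}. The martingale part is bounded in $L^2$. Hence
$\sum_i\chi(v_i(t))$ converges almost surely.

The choice $\chi(x)=\sqrt{1+x^2}$ shows that $v$ is bounded. The choices $\cos qx$ and
$\sin qx$ with rational $q$ show that any two limit points of $v(t)$ differ by a permutation
of the coordinates. The set of limit points is therefore finite. It is also connected,
since the path is bounded and continuous. So $v(t)$ converges. The remaining claim follows
from $\int_0^\infty a_{ij}(\tv_i-\tv_j)^2\,\d t\le\int_0^\infty\D\,\d t<\infty$.

For (c), we use \eqref{eq:pc} with $\xi=v(t)$:
\[
  c\,|v^\perp(t)|^2\le2\int_t^{t+T}\bigl(\D(r)+\lambda|\tv(r)-v(t)|^2\bigr)\d r .
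\]
Integrate over $t\ge s$ and apply \eqref{eq:energy} and \eqref{eq:rest}. We find that
$y(s):=\int_s^\infty\E W\,\d t$ satisfies $y(s)\le C\,\E W(s)=-Cy'(s)$, so $y$ decays
exponentially. Finally, \eqref{eq:energy} gives
$\E|v^\perp(t)|^2\le C\int_{t-1}^t\E W(s)\,\d s\le Cy(t-1)$ for $t\ge1$.
\end{proof}

\section{Divergence: Proof of Theorem \ref{thm:div}}\label{sec:div}

In this section $\lambda\Lambda>1$, and the $B_i$ are independent or all equal. We first use
Lemma \ref{lem:Q} to make a complex delay geometric Brownian motion grow. We then imitate it
for a finite time by a network of pairs. Finally we repeat the construction in a way that
makes failures cheap.

\begin{lemma}\label{lem:complex}
There are $T_1>\tau$ and a complex process $\kappa$ on $[0,T_1]$, $\ell$-adapted for the
filtration of a Brownian motion $B$, with the following properties. We have
$|1+2\kappa/\lambda|=1$ on $[0,T_1]$ and $\kappa=0$ on $(T_1-\tau,T_1]$. The solution of
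\begin{equation}\label{eq:z}
  \d z=\kappa\tz\,(\d t+\sigma\,\d B),\qquad z=1\ \text{ on }[-\tau,0],
\end{equation}
satisfies $\P(|z(T_1)|<24)\le1/200$.
\end{lemma}

\begin{proof}
Since $K>1/\lambda-\sigma^2/2$, Lemma \ref{lem:Q} provides a bounded $U$, vanishing after
some time $T_0$, with
\[
  J:=2Q(U)+(\sigma^2-2/\lambda)\|U\|^2>0 .
\]
For small $\eps>0$ put
\[
  \kappa=\frac{\ii\eps U}{1-\ii\eps U/\lambda}
  =\ii\eps U-\frac{\eps^2U^2}{\lambda}+O(\eps^3).
\]
Then $1+2\kappa/\lambda=(1+\ii\eps U/\lambda)/(1-\ii\eps U/\lambda)$ has modulus one.
Substitute \eqref{eq:z} into itself twice and use the Burkholder--Davis--Gundy inequality.
With $w$ as in \eqref{eq:Q}, we obtain in $L^4(\P)$, uniformly for $t\le T_0$,
\[
  z(t)=1+\ii\eps w(t)-\eps^2\int_0^tU\Bigl(\tw+\frac U\lambda\Bigr)(\d r+\sigma\,\d B)
  +O(\eps^3).
\]
Hence $|z(T_0)|^2=1+\eps^2\zeta$, where $\zeta$ stays bounded in $L^2(\P)$ as $\eps\to0$, and
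\[
  \E\zeta\to\E\,w(T_0)^2-2\langle U,\tw\rangle-\frac2\lambda\|U\|^2=J .
\]
Here we used $\E\,w(T_0)^2=2\langle U,w\rangle+\sigma^2\|U\|^2$.

Now repeat this over $\lfloor A\eps^{-2}\rfloor$ consecutive periods of length $T_0+\tau$,
computing $U$ in each period from the increments of $B$ in that period. At the start of each
period, $z$ has been constant for a time $\tau$. By linearity, the final value of $|z|^2$ is
$\prod_j(1+\eps^2\zeta_j)$ with independent copies $\zeta_j$ of $\zeta$. As $\eps\to0$, we have
$\eps^2\sum_j\zeta_j\to AJ$ and $\eps^4\sum_j\zeta_j^2\to0$ in probability. The product
therefore tends to $e^{AJ}$ in probability. Choose $A$ large and then $\eps$ small.
\end{proof}

A configuration is \emph{at rest} if it has been constant for a time $\tau$. A
\emph{protocol} is a family of admissible weights on an interval of deterministic length,
which depend only on the noise increments in that interval and vanish during its last $\tau$
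units of time. A protocol takes a configuration $v$ at rest to a configuration $\Phi v$ at
rest. The random matrix $\Phi$ is independent of the past and satisfies $\Phi\one=\one$.

A configuration at rest was already known a time $\tau\ge\ell$ earlier. We may therefore
choose the next protocol, and the labels of the agents, according to that configuration
without losing admissibility. Relabelling does not change the law of the future noise.

For $v\in\R^{2n}$ we use the seminorm
\[
  [v]:=\min_{c\in\R}\frac1{2n}\sum_{i=1}^{2n}|v_i-c|,\qquad\text{which satisfies}\qquad
  \frac{\diam v}{2n}\le[v]\le\min\Bigl\{\frac{\diam v}{2},\frac{|v|}{\sqrt{2n}}\Bigr\}.
\]

\begin{lemma}\label{lem:match}
There are $n$, a vector $y\in\R^{2n}$ with $y_i=-y_{i+n}\in(0,1]$ for $i\le n$, and a protocol
for $2n$ agents such that $\P([\Phi y]\ge5)\ge3/4$.
\end{lemma}

\begin{proof}
For $i\le2n$ let $(\kappa_i,z_i)$ be the processes of Lemma \ref{lem:complex} driven by $B_i$.
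On an auxiliary probability space take independent uniform angles
$\vartheta_1,\dots,\vartheta_n$, and set $\vartheta_{i+n}=\vartheta_i+\pi$. Define
\[
  p_i=\re\bigl(e^{\ii\vartheta_i}z_i\bigr),\qquad
  q_i=\re\bigl(e^{\ii\vartheta_i}(1+2\kappa_i/\lambda)\tz_i\bigr).
\]
Then
\[
  \d p_i=\frac\lambda2(q_i-\tp_i)\,(\d t+\sigma\,\d B_i).
\]
So $p_i$ moves as if it were coupled, with weight $\lambda/2$, to a partner observed at $q_i$.
We show that such a partner exists for most $i$.

Fix $t$ and condition on the noise. Since $|1+2\kappa_i/\lambda|=1$, the pair $(\tp_i,q_i)$ has
the form $|\tz_i|\,(\cos(\vartheta_i+\beta),\cos(\vartheta_i+\beta'))$. The substitution
$\vartheta_i\mapsto-\vartheta_i-\beta-\beta'$ shows that it has the same conditional law as
$(q_i,\tp_i)$.

Partition $\R$ into intervals $I_a$, $a\in\mathbb Z$, of length $\eta$. Agent $i$ has
\emph{type} $(a,b)$ at time $t$ if $\tp_i\in I_a$ and $q_i\in I_b$. For each $a<b$, pair as
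many agents of type $(a,b)$ as possible with agents of type $(b,a)$, in the order of their
labels. Give each pair the weight $\lambda/2$ and set all other weights to zero. The
eigenvalues of $L(t)$ belong to $\{0,\lambda\}$. For fixed angles the weights are
$\ell$-adapted, because $\ell\le\tau_0$. They vanish when all $\kappa_i$ do. Thus they form a
protocol.

Call an agent \emph{left over} if it is unpaired and its type $(a,b)$ has $a\ne b$. The defect
\[
  \delta_i:=\frac\lambda2(q_i-\tp_i)+(L\tp)_i
\]
satisfies $|\delta_i|\le\lambda|\tz_i|$ if $i$ is left over, and $|\delta_i|\le\lambda\eta/2$
otherwise. Given the noise, the number of agents of type $(a,b)$ minus the number of type
$(b,a)$ is a sum of $n$ independent centred variables bounded by $2$. So the expected number
of left over agents of these two types is at most $2\sqrt n$. Agents with $|\tz_i|\le A$ can
have only finitely many types. Consequently,
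\[
  \frac{\E|\delta(t)|^2}{2n}\le\lambda^2\Bigl(\eta^2+\frac{C(A,\eta)}{\sqrt n}
  +\E\bigl[|\tz(t)|^2;\ |\tz(t)|>A\bigr]\Bigr).
\]

Let $v$ solve \eqref{eq:main} with these weights, starting from rest at
$y_i=\cos\vartheta_i$. Then $p-v$ vanishes initially and
\[
  \d(p_i-v_i)=\bigl(\delta-L(\tp-\tv)\bigr)_i\,(\d t+\sigma\,\d B_i).
\]
Gronwall's lemma gives $\E|p(T_1)-v(T_1)|^2\le C\int_0^{T_1}\E|\delta|^2\,\d t$, with $C$
independent of $n$ and $\eta$. Choosing $\eta$ small and $A$ large, we obtain for all large $n$
\[
  \P\bigl([p(T_1)-v(T_1)]>1\bigr)\le\frac1{20}.
\]

By Markov's inequality, with probability at least $9/10$ at least $95\%$ of the agents have
$|z_i(T_1)|\ge24$. Given the noise, each of them has $p_i(T_1)\ge12$ with probability at least
$1/3$, and likewise $p_i(T_1)\le-12$. Since $0.95/3>1/4$, Chebyshev's inequality shows that,
for large $n$ and with probability at least $17/20$, each of these two inequalities holds
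for at least a quarter of all agents. In that case $[p(T_1)]\ge6$. Altogether
$\P([v(T_1)]\ge5)\ge4/5$.

By Fubini's theorem we can fix angles, with all $\cos\vartheta_i\ne0$, for which this
probability is at least $3/4$. Exchanging the labels $i$ and $i+n$ where necessary makes
$y_i>0$ for $i\le n$.
\end{proof}

To prepare the configuration $y$ we use the simplest protocols. Let $G$ be a constant
symmetric Laplacian with eigenvalues at most $\lambda\tau_0$. The \emph{pulse} $G$ applies
$L=G/\tau_0$ for a time $\tau_0$ and then waits for a time $\tau$. While the weights act, $\tv$
equals the initial configuration. Hence the matrix of the pulse is
\begin{equation}\label{eq:pulse}
  I-\operatorname{diag}(\xi_i)\,G,\qquad \xi_i=1+\sigma\,\Delta B_i/\tau_0,
\end{equation}
where $\Delta B_i$ is the increment of $B_i$ over the active interval.

\begin{lemma}\label{lem:amp}
With $n$ as in Lemma \ref{lem:match}, there is a protocol whose matrix $\Gamma$ satisfies
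$\P([\Gamma v]\ge4[v])\ge1/2$ for every $v$ with $v_1\ge\dots\ge v_{2n}$.
\end{lemma}

\begin{proof}
Let $G$ be any symmetric Laplacian and apply $j$ pulses $G/j$, with $j$ large. By
\eqref{eq:pulse}, the resulting matrix is a product of $j$ independent factors with mean
$I-G/j$ and variance $O(j^{-2})$. It has mean $(I-G/j)^j$ and variance $O(1/j)$, so it tends to
$e^{-G}$ in probability.

Let $G_1$ be the Laplacian of the two complete graphs on $\{1,\dots,n\}$ and
$\{n+1,\dots,2n\}$. Let $G_2$ couple $i$ and $i+n$ with weight $-\frac12\log y_i$. Put
$P=\lim_{r\to\infty}e^{-G_2}e^{-rG_1}$. For ordered $v$, the number $[v]$ is half the
difference between the means of the two halves of $v$. It follows that $Pv-[v]\,y$ is a
multiple of $\one$.

By the first paragraph there are protocols whose matrices $\Psi$ are arbitrarily close to $P$
in probability. Follow such a protocol by that of Lemma \ref{lem:match}, so that
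$\Gamma=\Phi\Psi$. Since $(\Psi-P)\one=0$,
\[
  [\Gamma v]\ge\bigl([\Phi y]-C_n\|\Phi\|\,\|\Psi-P\|\bigr)[v],
\]
where $\|\cdot\|$ is the operator norm. It suffices to choose $\Psi$ so that the subtracted
term exceeds $1$ with probability at most $1/4$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:div}]
Let $N\ge N_0:=2n+2$. Fix a large integer $M$ and put $\eps=8n\,4^{-M}$. We divide time into
rounds of equal length $T$, each consisting of three steps.
\begin{enumerate}
\item Wait for a time $\tau$, then apply the pulse that has weight $\eps$ on every pair of
agents. Denote the diameters before and after this step by $D_0$ and $D_1$.
\item Select an agent with the smallest value and one with the largest, and call them the
\emph{markers}. Select $2n$ other agents, the \emph{pool}. If the diameter of the pool is less
than $\eps D_1/4$, apply the pulse that has weight $\eps$ between one pool agent and the marker
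farther from it. Otherwise wait for the same length of time.
\item Apply the protocol of Lemma \ref{lem:amp} to the pool $M$ times, ordering the pool
before each application. All other agents are uncoupled and do not move.
\end{enumerate}
All selections and ties are settled by the order of the labels. For large $M$ the weights are
admissible, and step (1) makes them persistently connected. Below, $C$ does not depend on $M$
or on the configuration.

We first bound the losses. By \eqref{eq:pulse}, each pulse in steps (1) and (2) multiplies the
difference between the two currently extreme agents by $1-\eps Z$. Given the past, $Z$ is
Gaussian, possibly degenerate, with mean and variance bounded by $C$. For small $\eps$, the law
of $\eps Z$ has density at most $C\eps$ on $(\frac12,\frac32)$. Outside this interval we have
$\log^-|1-x|\le2|x|$, where $\log^-=\max\{-\log,0\}$. The first two conditional moments of
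$\log^-|1-\eps Z|$ are therefore at most $C\eps$. Let $Y_1$ and $Y_2$ denote this quantity for
steps (1) and (2), with $Y_2=0$ if no pulse is applied. Then $D_1\ge e^{-Y_1}D_0$, and the
markers end the round at distance at least $e^{-Y_2}D_1$.

Next we bound the gain. If the pulse in step (2) is applied, then with probability $1/2$ the
selected agent has $\xi_i\ge1$ and moves by at least $\eps D_1/2$. In either case, with
conditional probability at least $1/2$ the pool enters step (3) with diameter at least
$\eps D_1/4$. Its seminorm is then at least $\eps D_1/(8n)=4^{-M}D_1$. Let $E$ be the event that
the pool ends the round with diameter at least $2D_1$. By Lemma \ref{lem:amp}, $E$ has
conditional probability at least $2^{-M-1}$.

During one round, $\log\diam v$ thus increases by at least
\[
  1_E\log2-Y_1-Y_2 .
\]
Given the past, this variable has bounded second moment, and its mean is at least
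$2^{-M-1}\log2-C\,4^{-M}$. This is positive for large $M$. The strong law of large numbers for
martingales now gives \eqref{eq:growth}.
\end{proof}

\begin{remark}
Without symmetry no bound on the weights prevents divergence, already for $N=3$. Replace steps
(2) and (3) by a one-sided pulse of any fixed positive weight, in which the third agent follows
the farther marker. The markers do not move. By \eqref{eq:pulse} and $\sigma>0$, the diameter
at least doubles with a probability bounded below independently of $\eps$. So
\eqref{eq:growth} holds for small $\eps$.
\end{remark}

\section{Flocking: Proof of Theorem \ref{thm:flock}}\label{sec:flock}

The weights in \eqref{eq:CS} are symmetric, $\ell$-adapted and at most $\lambda/N$. Hence
$\xi\cdot L\xi\le\lambda|\xi^\perp|^2$, and they are admissible. Each component of the velocity
solves \eqref{eq:main}, so \eqref{eq:energy} and \eqref{eq:rest} hold with all quantities summed
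over the components. The argument below is a stochastic version of the method of \cite{HL}.

Let $X_0$ be the largest distance between two agents at a common time in $[-\tau,0]$, and put
\[
  X(t):=X_0+\int_0^t\sqrt{2W(s)}\,\d s .
\]
Since $|v_i-v_j|\le\sqrt2\,|v^\perp|$, all mutual distances up to time $t$ are at most $X(t)$.
Therefore $\D\ge\lambda\psi(X)|\tv^\perp|^2$, and
\[
  \psi(X)W\le\frac2\lambda\D+2|v-\tv|^2+W-|v^\perp|^2 .
\]
By \eqref{eq:energy} and \eqref{eq:rest}, the variable $I(s):=\int_s^\infty\psi(X)W\,\d t$
satisfies $\E_sI(s)\le CW(s)$. For $\eps>0$, the conditional Jensen inequality gives
$\E_s[(I(s)+\eps)^{-1/2}]\ge(CW(s)+\eps)^{-1/2}$. The process $\psi(X)W$ is adapted, so
\[
  \E\int_0^\infty\frac{\psi(X)W}{\sqrt{CW+\eps}}\,\d s
  \le\E\int_0^\infty\frac{-I'(s)}{\sqrt{I(s)+\eps}}\,\d s
  \le2\,\E\sqrt{I(0)+\eps}\le2\sqrt{CW(0)+\eps}.
\]
Letting $\eps\to0$, we obtain
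\[
  \E\int_{X_0}^{X(\infty)}\psi(r)\,\d r=\E\int_0^\infty\psi(X)\sqrt{2W}\,\d s<\infty .
\]
As $\psi$ is not integrable, $X(\infty)<\infty$ almost surely, and the distances are bounded.
All weights are then at least $\lambda\psi(X(\infty))/N>0$. By Theorem \ref{thm:conv}(b), the
velocities converge to a common limit. \qed

\end{document}
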